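# Universal Approximation by Static Context in Distributed Excitatory–Inhibitory Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** To find out what a network of identical neural circuits can do without rewiring, we study logistic Wilson–Cowan circuits on a graph of bounded degree, with arbitrary fixed weights and nonzero nearest-neighbor coupling. The network is controlled by a static input, the *context*, and the result is read from one cell, up to an affine rescaling. Suppose first that the context may drive excitatory and inhibitory cells separately, and that the input and output nodes may be chosen. We prove that a unique steady state can approximate every continuous function of any number of inputs if and only if the graph has infinite treewidth. The weights play no part in this criterion. Next we consider the square array with weaker, nonzero diagonal coupling, in which stimuli drive excitatory cells more strongly than inhibitory ones. There a static image alone makes one fixed cell approximate any fading-memory filter of bounded Lipschitz signals applied at fixed nodes, in real time and uniformly for all times. Finally, given infinite treewidth, separate drives and strong recurrent excitation, a network started from silence can separate any two disjoint compact sets of static inputs by an all-or-none response, without rescaling. The contexts we construct are strong and mostly suppressive, and we give no bound on the readout gain.

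**Author Summary.** It has been proposed that visual operations usually assigned to specialized circuits can all be performed by one circuit repeated across the cortex. We determine how far this proposal holds in a noiseless model that admits strong static inputs and an arbitrarily sensitive readout. For computation by a unique steady state, the answer depends only on the topology of the network. Chains, strips, trees and the Sierpiński gasket cannot compute all functions, whatever their weights. Planar lattices and the Sierpiński carpet can, whatever their nonzero couplings. In the two-dimensional array for which the proposal was made, changing the background image is enough to turn the same cell into a motion detector, a normalization circuit or any other operation with fading memory.

## Introduction

Models of early vision assign different operations to different circuits. Motion is detected by correlators or by sums of squared filter outputs [1, 2], and contrast is normalized by division [3].

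Savel'ev and Gepshtein [4] argued that such specialization may be unnecessary. They coupled identical Wilson–Cowan circuits [5], in the inhibition-stabilized regime [6], to their nearest neighbors. They found frequency tuning, velocity tuning and lateral interactions, and saw the tuning change with the stimulus (see also [7]). They also suggested that the topology of a network, including its dimension and possible fractality, matters more than its local circuit. Their evidence consists of examples, which leaves two questions. What is the full range of operations that a stimulus can select in such a network? And which property of the network determines that range?

Existing universality theorems do not answer these questions. Recurrent networks approximate all filters with fading memory when their weights are chosen for the target [8–10]. Williams et al. [11] showed that constant inputs suffice in wide networks with random weights, for functions and for finite stretches of trajectories. Their proof finds the required weights among the random ones and silences the other cells. A homogeneous network offers no such supply of weights, and every connection in it is local and has a partner running in the opposite direction. Closest to our setting, Magnasco [12] used static inputs to draw channels for waves in a critical convolutional network, and demonstrated routing and flood filling.

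Here we answer both questions, allowing contexts of any strength and an affine rescaling of the output. For unique steady states under separate drives to the two cell types, universality is equivalent to infinite treewidth (Theorem 1). In the planar array of [4], with its fixed division of the stimulus in favor of excitatory cells, images select all fading-memory operations (Theorem 2). Under the assumptions of Theorem 1(b), strong recurrent excitation removes the need for rescaling in binary decisions (Theorem 3).

Several ingredients have precedents. Feedback has been suppressed by a separation of scales in resistive and thermodynamic networks with adjustable couplings [13, 14]. Squaring by second differences and computing with a short list of registers appear in [15], and crossing wires by addition in [16]. Our negative result is a topological version of the information-transfer arguments of Abelson [17]. Treewidth is known to govern the complexity of certain finite-state automata networks [18]. From graph theory we use Korhonen's theorem on induced walls [19].

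## Neural network with nearest-neighbor coupling

### Model of the network

Let $\Gamma$ be a finite or countable graph of bounded degree. Each node $x$ contains an excitatory and an inhibitory cell, whose rates obey

$$
\begin{aligned}
\tau_E\,\dot r_E&=-r_E+g(W_{EE}r_E-W_{EI}r_I+i_E),\\
\dot r_I&=-r_I+g(W_{IE}r_E-W_{II}r_I+i_I),
\end{aligned}\tag{1}
$$

where

$$
(W_s r)(x)=w_s\,r(x)+\tilde w_s\sum_{x'\sim x}a_{xx'}\,r(x'),\qquad g(h)=\frac1{1+e^{-h}} .
$$

The constants $\tau_E>0$, $w_s\ge0$, $\tilde w_s>0$ and $a_{xx'}=a_{x'x}\in(0,1]$ are arbitrary and fixed. The *array* is the graph $\mathbb Z^2$ with $a=1$ along the sides and $a=\beta$ along the diagonals of the unit squares.

A *probe* $u=(u_1,\dots,u_m)$ is applied at distinct input nodes $x_1,\dots,x_m$. For $P=E,I$,

$$
i_P(x,t)=J_P(x)+\alpha_P\sum_k u_k(t)\,\mathbf 1_{x=x_k},
$$

with fixed $\alpha_E,\alpha_I>0$. The bounded static input $J$ is the *context*. It is an *image* if

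$$
J_P(x)=b_P+\alpha_P\,j(x),
$$

where $b_E,b_I$ are fixed constants. An image thus has one value per node and enters the network in the same way as the probe. Typical values in [4] are $\alpha_E=0.8$, $\alpha_I=0.2$ and $\beta=0.4$.

The model with $g=\tanh$ reduces to (1) by an affine change of rates, which multiplies the weights by four, doubles the inputs and adds constant currents.

### Operations selected by context

Probes take values in $[-1,1]^m$ and have Lipschitz constant at most $\Lambda$. Let $K$ be the set of their restrictions to $(-\infty,0]$. It is compact under locally uniform convergence. An *operation* is an element $F$ of the space $X=C(K)$ with the supremum norm. Its value at time $t$ is $F(u^t)$, where $u^t(s)=u(t+s)$. These are the causal time-invariant filters with fading memory [8]. For $\Lambda=0$ the probes are static and $X=C([-1,1]^m)$.

A context *realizes $F$ within $\delta$* at the output node $y$ if there are constants $\gamma,\gamma_0$ with the following property. For every probe, (1) has exactly one trajectory defined for all real $t$ with rates in $[0,1]$, and

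$$
|\gamma\,r_E(y,t)+\gamma_0-F(u^t)|<\delta\qquad\text{for all }t .
$$

A finite graph has *treewidth* at most $k$ if its nodes can be covered by sets of at most $k+1$ nodes, indexed by the vertices of a tree, such that every edge lies in some set and the sets containing any given node form a subtree. The treewidth of $\Gamma$ is the supremum over its finite subgraphs.

**Theorem 1.** *Consider static probes and general contexts.*

*(a) If $\Gamma$ has treewidth at most $k$, let $m=15k+18$. There is $\delta_k>0$, depending only on $k$, such that*

$$
Q(u)=\sum_{i,j=1}^m\frac{u_iu_j}{i+j}
$$

*is not realized within $\delta_k$ by any choice of input nodes, output node and context.*

*(b) If $\Gamma$ has infinite treewidth, then for all $m$ and $\delta>0$, every continuous function on $[-1,1]^m$ is realized within $\delta$ by some such choice.*

Chains, strips and trees fall under (a). So does the Sierpiński gasket, where each set can be taken to consist of the corners and side midpoints of a triangle. The square, triangular and hexagonal lattices and the Sierpiński carpet have arbitrarily large grid minors, and so fall under (b). The criterion is therefore not one of dimension: a binary tree grows faster than any lattice and is not universal.

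**Theorem 2.** *Consider the array with $0<\beta<1$ and $\alpha_E>\alpha_I$. Fix the nodes $x_k=(0,4k)$ and $y=(-30,0)$. For all $m$, $\Lambda$ and $\delta>0$, every operation $F\in X$ is realized within $\delta$ by an image.*

Examples are the motion correlator $u_1(-t_0)u_2(0)-u_2(-t_0)u_1(0)$, motion energy with integrable kernels, and the normalized response $u_1(0)^2/(1+\sum_ku_k(0)^2)$. In Theorems 1(b) and 2, the response also attracts all other trajectories exponentially fast.

Since $\max g'=1/4$, an isolated excitatory cell can be unstable exactly when $w_{EE}>4$. This is the strength of excitation needed in an inhibition-stabilized node.

**Theorem 3.** *Let $\Gamma$ have infinite treewidth, let $w_{EE}>4$, and put $r_*=\frac12\big(1-\sqrt{1-4/w_{EE}}\big)$. For any disjoint compact sets $U_0,U_1\subset[-1,1]^m$ there are input nodes, an output node $y$ and a general context such that, starting from zero rates under a static probe $u$,*

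- *$r_E(y,t)<r_*$ for all $t\ge0$ if $u\in U_0$;*
- *$r_E(y,t)>1-r_*$ for all large $t$ if $u\in U_1$.*

### Stability under subthreshold context

Index the cells by $c$ and write (1) as

$$
\tau_c\dot r_c=-r_c+g(J_c+h_c),\qquad h_c=\sum_{c'}w_{cc'}r_{c'}+(\text{probe term}).
$$

Let $\mathcal B$ bound $\sum_{c'}|w_{cc'}|+\max(\alpha_E,\alpha_I)$, so that $|h_c|\le\mathcal B$. Call a context *subthreshold* if $\mathcal B e^{J_c+\mathcal B}\le\frac12$ for every $c$. For the time being we allow $J_c=-\infty$, which makes the cell *silent*.

The delays $(T_tF)(u)=F(u(\cdot-t))$, $t\ge0$, form a strongly continuous contraction semigroup on $X$. A cell acts on $X$ through the filter

$$
R_c=\int_0^\infty\tau_c^{-1}e^{-t/\tau_c}\,T_t\,dt ,
$$

written $R_E$ or $R_I$ according to its type. For static probes, $T_t$ and $R_c$ are the identity.

**Lemma 1.** *Under a subthreshold context, the equations $r_c=R_c\,g(J_c+h_c)$ have a unique solution with $r_c\in X$ and $0\le r_c\le1$. It gives the only trajectory with rates in $[0,1]$ defined for all times, and it attracts the other trajectories at a uniform exponential rate. It depends continuously on the family $(e^{J_c})$ in the supremum norm.*

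*Proof.* Since $0<g'(h)\le e^h$, the right side is a contraction with constant $\frac12$ in the supremum over cells. Trajectories defined for all times satisfy the same integral equation. For the difference of two forward trajectories, use the weight $e^{\nu t}$ with $\nu=1/(4\max(\tau_E,1))$, which raises the constant to at most $\frac23$. Finally, $g(J_c+h_c)$ is Lipschitz in $e^{J_c}$ with constant $e^{\mathcal B}$. ∎

A *device* is a subthreshold context in which all but finitely many cells are silent. A node is *active* if one of its cells is not silent. To obtain a bounded context from a device, replace $J_c=-\infty$ by $-L$ (for images, replace $j=-\infty$ by $-L$). By Lemma 1, every formerly silent cell then satisfies

$$
e^{-J_c}r_c\to R_c\,e^{h_c}\quad\text{in }X\qquad(L\to\infty),\tag{2}
$$

where $h_c$ is the current it receives in the device.

## Static responses of chains and other narrow networks

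We prove Theorem 1(a). Fix input nodes, an output node and a context that realizes $Q$ within $\delta$. By time invariance, the unique trajectory is a steady state, and it is the only one. Each rate is continuous in $u$, because the state space is compact in the product topology and a limit of steady states is a steady state.

Suppose that $m$ nodes of a finite graph of treewidth at most $k$ are marked. Then the nodes can be partitioned into $V_1,V_0,V_2$ so that $|V_0|\le k+1$, no edge joins $V_1$ to $V_2$, and each of $V_1,V_2$ contains at most $2m/3$ marked nodes [20, Ch. 7]. A diagonal argument extends this to $\Gamma$. We mark the input nodes. Each of $V_1,V_2$ then contains at least $m/3-(k+1)=4k+5$ of them.

Choose $4k+5$ inputs on each side, with values $\xi$ and $\zeta$, and set the other inputs to zero. The mixed term of $Q(\xi,\zeta)$ is $2\xi^{\mathsf T}D\zeta$, where $D$ is a square submatrix of the Cauchy matrix $(1/(i+j))$. All such submatrices are invertible. Let $\sigma>0$ be the least singular value of any of them. For a unit vector $\xi$, put $\zeta(\xi)=D^{\mathsf T}\xi/|D^{\mathsf T}\xi|$. With $\zeta=\zeta(\xi)$,

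$$
Q(\xi,\zeta)=Q(-\xi,-\zeta),\qquad Q(\xi,\zeta)-Q(\xi,-\zeta)=4|D^{\mathsf T}\xi|\ge4\sigma .\tag{3}
$$

In the steady state for $(\xi,\zeta(\xi))$, record for every cell in $V_0$ its rate and the total current it receives from $V_1$. This defines a continuous map from the sphere $S^{4k+4}$ to $\mathbb R^{4|V_0|}$, and $4|V_0|\le4k+4$. By the Borsuk–Ulam theorem, there is $\xi$ for which the probes $(\xi,\zeta)$ and $(-\xi,-\zeta)$ give the same record.

Form a third state from the first steady state on $V_1$, the second on $V_2$, and their common rates on $V_0$. Under the probe $(\xi,-\zeta)$, the cells in $V_1$ receive the same currents as in the first state. The cells in $V_0\cup V_2$ receive the same currents as in the second. The third state is therefore the steady state for $(\xi,-\zeta)$.

Its output rate equals that of one of the first two states, so (3) gives $4\sigma<2\delta$. This proves Theorem 1(a) with $\delta_k=2\sigma$. ∎

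## Interference of signals on weakly driven paths

### Relays

Although the coupling runs both ways, a context can impose a direction on the flow of signals. We extend a given device by a finite set of silent nodes, called *new*. Each new node $x$ is assigned a *level* $\ell(x)>0$, a *gain* $\kappa(x)>0$, and one of its two cells, called its *relay*. Nodes that were already active have level $0$.

Let $\ell^-(x)=0$ if $x$ is an input node. Otherwise let $\ell^-(x)$ be the least level among its active or new neighbors. We require $\ell^-(x)<\ell(x)$, and give the relay $c$ of $x$ the context

$$
e^{J_c}=\kappa(x)\,\varepsilon^{\ell(x)-\ell^-(x)} .
$$

For general contexts, the other cell of $x$ stays silent. For images we always use inhibitory relays. Since $\alpha_E>\alpha_I$, the other cell then has $e^J=o(\varepsilon^{\ell(x)-\ell^-(x)})$. In both cases the extension is a device for small $\varepsilon$.

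Below, "const" denotes a number that may depend on $\varepsilon$ but not on the probe, and errors are measured in $X$.

**Lemma 2.** *As $\varepsilon\to0$, the rates of the old cells tend to their former values. The relay $c$ of a new node $x$ has rate*

$$
r_c=\mathrm{const}+\varepsilon^{\ell(x)}\big(Y_x+o(1)\big),
$$

*and the other cell of $x$ has rate $\mathrm{const}+o(\varepsilon^{\ell(x)})$. Here*

$$
Y_x=\begin{cases}
\kappa(x)\,R_c\,e^{h_c}&\text{if }\ell^-(x)=0,\\[4pt]
\kappa(x)\,R_c\displaystyle\sum_{x'\sim x,\ \ell(x')=\ell^-(x)}w_{cc'}\,Y_{x'}&\text{if }\ell^-(x)>0,
\end{cases}\tag{4}
$$

*where $h_c$ is computed in the old device and $c'$ is the relay of $x'$.*

The proof is in the Appendix. In words, the first relays exponentiate their input. Every later relay is linear and *listens* only to its neighbors of lowest level.

### Ports

A *port* is a silent node, other than an input node, with a designated relay $c$. Its *signal* is $Z=e^{h_c}\in X$. For any $Z\in X$, let $[Z]$ be the closed linear span of the constants and the delays $T_tZ$, $t\ge0$. For static probes, $[Z]$ consists of the affine functions of $Z$.

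A device with ports $q_1,\dots,q_n$ *delivers* the list $(F_1,\dots,F_n)$ within $\delta$ if $\operatorname{dist}(F_i,[Z_i])<\delta$ for every $i$. This is an open condition on $Z_i$, and it is unchanged by invertible affine rescaling of $Z_i$.

Suppose that, after an extension, the only active neighbor of a port is the new node $x$. By Lemma 2, either cell of the port receives the current

$$
h=\mathrm{const}+\lambda_0\,\varepsilon^{\ell(x)}\big(Y_x+o(1)\big),\qquad\lambda_0\ne0 .\tag{5}
$$

An affine rescaling of $e^h$ therefore tends to $Y_x$. So if $\operatorname{dist}(F,[Y_x])<\delta$, this port delivers $F$ within $\delta$ for small $\varepsilon$. Ports not used in the extension continue to deliver their entries, because their signals converge. We extend devices repeatedly, fixing $\varepsilon$ at each step before the next step is designed.

### Three elementary moves

If $F$ can be delivered with arbitrary accuracy, so can $aT_tF+b$, at the same port. Apart from these free changes, we need three moves on lists:

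- *copy*: replace an entry $F$ by two adjacent entries $F,F$;
- *merge*: replace adjacent entries $F,G$ by $F+G$;
- *square*: replace $F$ by $F^2$.

Merging with coefficient zero deletes an entry. Adjacent entries are exchanged by

$$
(F,G)\to(F,F,G,G)\to(F,F+G,G)\to(F,F+G,F+G,G)\to(G,F),
$$

and they are multiplied using $2FG=(F+G)^2-F^2-G^2$.

We start from the list $(v_1,\dots,v_m)$, where $v_k(u)=\exp(\alpha_Pu_k(0))$ and $P$ is the type of relay at the input nodes. A finite program of moves then produces any polynomial in the operations $T_tv_k$. These operations separate the points of $K$, so the polynomials are dense in $X$ by the Stone–Weierstrass theorem. It remains to show that each move preserves the property of being deliverable with arbitrary accuracy, and to read out the last port.

Squaring reduces to merging. Suppose that an extension ends at a node $p$ for which $F'=aY_p+b$ is close to $F$, with $a\neq0$. Suppose also that two ports have $p$ as their only active neighbor, and that their relays receive currents $h$ and $\lambda h$, where $\lambda\ne0,1$.

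By (5), $h=\mathrm{const}+z$ with $z=\varepsilon'(F'+o(1))$, where $\varepsilon'$ is a nonzero multiple of $\varepsilon^{\ell(p)}$. The two signals $Z_1,Z_2$ are proportional to $e^z$ and $e^{\lambda z}$, and

$$
\frac{2\big[\lambda(e^z-1)-(e^{\lambda z}-1)\big]}{\lambda(1-\lambda)\,\varepsilon'^2}\ \longrightarrow\ F'^2 .\tag{6}
$$

The linear terms cancel exactly, because both ports see the same $z$. For small fixed $\varepsilon$, therefore, $F^2$ is close to $G_1+G_2$ with $G_i\in[Z_i]$. A merge completes the move.

## Static responses of wide networks

### Layout of a program

Fix a program for a polynomial close to the target function. Draw its successive lists from left to right. A copy is drawn as a fork, a merge as a join, and a square as a fork whose two branches are joined again. The result is a planar diagram of maximum degree three.

A *wall* is a subdivision of a rectangular piece of the hexagonal (brick) lattice. Korhonen [19, Corollary 1] proved that, for all $d$ and $n$, every finite graph of maximum degree at most $d$ and sufficiently large treewidth contains an $n\times n$ wall, or the line graph of one, as an induced subgraph.

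Keeping only widely spaced rows and columns of a large wall gives an induced wall whose edges are all long paths. Every planar graph of maximum degree three has a subdivision in a large enough wall. Removing the unused long paths makes this subdivision induced. If $\Gamma$ contains the line graph of the wall instead, it contains the line graph of this subdivision as an induced subgraph, and the branch points become triangles.

So if $\Gamma$ has infinite treewidth, the edges of the diagram can be represented by disjoint induced paths, called *wires*, of at least five nodes each, such that:

- at a fork, the last node of the incoming wire is adjacent to the first nodes of the two outgoing wires, which may be adjacent to each other;
- at a join, the first node of the outgoing wire is adjacent to the last nodes of the two incoming wires, which may be adjacent to each other;
- there are no other edges between wires.

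We have no control over the lengths of the wires beyond this lower bound, and need none.

For every square in the program, we *flip* the excitatory cell at the first node of one of the two branches, that is, we use $1-r_c$ in place of $r_c$. Since $g(-h)=1-g(h)$, this reverses the signs of $J_c$ and of the weights between $c$ and other cells, and adds constants to finitely many contexts. Lemmas 1 and 2 do not depend on the signs of the weights. We work in the flipped variables. A bounded context in these variables corresponds to a bounded context in the original ones.

### Response to static probes

We prove Theorem 1(b) by following the program. Between moves, each entry of the list belongs to a wire whose first node is active and whose second node is the port. All later nodes of the layout are silent. Relays are excitatory unless stated otherwise, and levels increase along each wire.

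*Start.* The first nodes of the initial wires are the input nodes. Activating them gives $Y_{x_k}=\kappa v_k$ by (4).

*Copy.* Activate the rest of the incoming wire and the first nodes of both outgoing wires, giving these two nodes the same highest level. Each of them listens only to the last incoming node, whether or not they are adjacent. Both carry nonzero multiples of the incoming signal.

*Merge.* Let the two entries be close to $a_iZ_i+b_i$, $i=1,2$. After a small perturbation, $a_i\ne0$. Activate the rest of both incoming wires, giving their last nodes equal levels. Activate the first node $o$ of the outgoing wire at a higher level. The two last nodes listen only to their predecessors, and $o$ listens to both.

Each wire thus contributes a nonzero multiple of its signal to $Y_o$. A gain on the wire sets the magnitude of this multiple. Making one interior relay inhibitory reverses its sign, since a factor $\tilde w_{EE}^2$ becomes $-\tilde w_{EI}\tilde w_{IE}$. We can therefore arrange that

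$$
Y_o=a_1Z_1+a_2Z_2 .\tag{7}
$$

*Square.* Activate the rest of the incoming wire, ending at $p$, so that $Y_p$ is a nonzero multiple of the incoming signal. Take the first nodes of the two branches as ports. One of their relays is flipped, so their currents are $h$ and $\lambda h$ with $\lambda<0$. Apply (6) and merge. In this merge both ports have $\ell^-=0$, so an edge between them has no effect on (4).

At the end of the program, one port delivers the polynomial with any desired accuracy. Take this port as $y$ and apply (2). Lemma 1 gives uniqueness and stability. ∎

### All-or-none responses under strong recurrent excitation

We prove Theorem 3. Apply the preceding construction to a continuous function equal to $-1$ on $U_0$ and $1$ on $U_1$, using a program that ends with a merge. Let $q$ be the last port and $Z$ its signal. The connection from $o$ to $q$ is excitatory. So (5) and (7) give $\theta,\mu>0$ such that

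$$
Z\le\theta-3\mu\ \text{ on }U_0,\qquad Z\ge\theta+3\mu\ \text{ on }U_1 .
$$

Let $y$ be the node after $q$ on the last wire, and put $\omega=\tilde w_{EE}a_{qy}$.

On $(0,1-r_*]$, the function $g^{-1}(\rho)-w_{EE}\rho$ attains its maximum $J_*$ only at $r_*$. Hence

$$
f(\rho)=-\rho+g(w_{EE}\rho+J_*)
$$

vanishes at $r_*$ and is positive elsewhere on $[0,1-r_*]$.

For small $\eta>0$, give the excitatory cell of $q$ the context $\log\eta$, and that of $y$ the context $J_*-\eta\omega\theta e^{\omega r_*}$. Give all other silent cells the context $2\log\eta$. Their rates remain $O(\eta^2)$, and $v=r_E(q)/\eta$ remains at most $e^{\mathcal B}$.

The device receives additional currents of size $O(\eta)$. By the contraction estimate of Lemma 1, its rates differ from their former steady values by $O(\eta+e^{-\nu t})$. With $\rho=r_E(y)$, we obtain

$$
\begin{aligned}
\tau_E\dot\rho&=-\rho+g\big(w_{EE}\rho+J_*+\eta\omega(v-\theta e^{\omega r_*})+O(\eta^2)\big),\\
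\tau_E\dot v&=-v+\big(Z(u)+O(\eta+e^{-\nu t})\big)e^{\omega\rho},
\end{aligned}\tag{8}
$$

uniformly in $u$ and $t$.

Let $u\in U_0$. There is a time $t_1$, independent of $u$ and of small $\eta$, such that $v\le(\theta-\mu)e^{\omega r_*}$ for $t\ge t_1$, as long as $\rho$ has not exceeded $r_*$. The solution of $\tau_E\dot\rho=f(\rho)$ that starts at zero never reaches $r_*$. So for small $\eta$ we have $\rho<r_*$ on $[0,t_1]$. At a first later time with $\rho=r_*$, (8) would give $\dot\rho<0$, which is impossible.

Let $u\in U_1$. Choose $r_1\in(0,r_*)$ with $(\theta+2\mu)e^{\omega r_1}>(\theta+\mu)e^{\omega r_*}$. Since $f$ has a positive minimum on $[0,r_1]$, for small $\eta$ the rate $\rho$ passes $r_1$ and stays above it. For all large $t$ we then have $v\ge(\theta+\mu)e^{\omega r_*}$. From that time on, (8) bounds $\dot\rho$ below by a positive constant whenever $\rho\le1-r_*$. So $\rho$ passes $1-r_*$ and stays above it. ∎

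## Spatiotemporal responses of a two-dimensional array

Theorem 2 presents two further difficulties. An image does not let us choose the type of relay, and hence the sign of a connection. Also, every relay delays and blurs its signal. We overcome both by interference between paths of different lengths.

### Recovery of a signal by interference

All relays are now inhibitory. By (4), each linear relay applies a positive multiple of

$$
S=-R_I .
$$

**Lemma 3.** *For every $Z\in X$ and $N\ge1$, the finite sums*

$$
b+\sum_{i\ge N}c_i\,S^iZ,\qquad b\in\mathbb R,\quad c_i\ge0,
$$

*are dense in $[Z]$. In particular, $[S^dZ]=[Z]$ for every $d\ge 0$.*

*Proof.* These sums form a convex cone in $[Z]$. If it is not dense, the Hahn–Banach theorem gives a nonzero continuous functional $\varphi$ on $[Z]$ with $\varphi(1)=0$ and $\varphi(S^iZ)\ge0$ for $i\ge N$. The function

$$
\Phi(s)=\int_0^\infty e^{-st}\varphi(T_tZ)\,dt
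$$

is analytic for $\operatorname{Re}s>0$. The filter $R_I^{\,i}$ has kernel $t^{i-1}e^{-t}/(i-1)!$, so

$$
\varphi(S^iZ)=-\Phi^{(i-1)}(1)/(i-1)!\,.
$$

Thus $\Psi=-\Phi^{(N-1)}$ has nonnegative Taylor coefficients at $s=1$. By Pringsheim's theorem, a finite radius of convergence would force a singularity at a real point $s>1$. There is none, so the series converges everywhere, and $\Psi$ is nonnegative and nondecreasing on $[1,\infty)$.

But $\Psi(s)\to0$ as $s\to\infty$, so $\Psi=0$. Uniqueness of the Laplace transform and continuity give $\varphi(T_tZ)=0$ for all $t\ge0$. Hence $\varphi=0$, a contradiction. ∎

### Tracks

Write a node as $(l,n)$, with column $l$ and row $n$. Between moves, the device occupies columns $0\le l<l_0$. Its ports lie in column $l_0$, in the order of the list and at least four rows apart.

To start, activate the input nodes. Then $Y_{x_k}=\kappa R_Iv_k$, and by Lemma 3 the ports $(1,4k)$ deliver $(v_1,\dots,v_m)$ with arbitrary accuracy.

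From each port we draw a *track* to the right. It has one new node per column and moves by at most one row per step. The level of a node in column $l$ is $l-l_0+1$, so a relay beyond the first column listens to its neighbors in the preceding column. After $d$ nodes, a track that starts with the signal $Z$ carries $-S^dZ$, times a positive factor of our choice. Tracks can be spread as far apart as we wish, and we keep them at least four rows apart except at forks and joins. We use three local patterns.

- In a *fork*, $(l,n)$ is followed by $(l+1,n\pm1)$ and then $(l+2,n\pm2)$.
- A *join* is the mirror image of a fork. It adds the signals of two tracks with positive coefficients.
- A *detour* is the sequence $(l-1,n-1),(l,n),(l,n+1),(l+1,n+2)$, or its reflection in a row. Its third node has level one half above the second. This is an induced path, and it inserts one extra factor $S$.

Tracks not involved in a move are simply continued. By Lemma 3 they still deliver their entries. A fork performs the copy move.

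To merge $G_1\in[Z_1]$ and $G_2\in[Z_2]$, use Lemma 3 to find polynomials $P_1,P_2$ with nonnegative coefficients such that $P_i(S)Z_i$ is close to $G_i$, up to a constant. We may take both polynomials nonzero. Fork each track into one copy per monomial, give the copy for $S^i$ exactly $i$ detours, and set its coefficient by a gain. Then join all the copies. They have all crossed the same number $d$ of columns, so the result is

$$
Y=-S^d\big(P_1(S)Z_1+P_2(S)Z_2\big).
$$

By Lemma 3, $[Y]$ contains $P_1(S)Z_1+P_2(S)Z_2$. This performs the merge.

### A ladder that removes the delay

For squaring and for the readout, we need a node whose signal is itself close to a given $G\in[Z]$. The preceding construction does not provide one, since its factor $S^d$ depends on the accuracy. We need arbitrarily many consecutive path lengths, while the shortest length stays fixed.

Move the other tracks away, and choose local coordinates in which they have $|n|\ge12$ while the given track forks at $(-12,0)$. Its branches run diagonally to rows $\pm8$, the lower one with one detour, and then continue horizontally. At $(0,8)$ and $(0,-8)$ they carry positive multiples of $-S^dZ$ and $-S^{d+1}Z$. The number $d$ is now fixed.

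For any $M\ge1$, the upper half of the ladder consists of:

| Part | Nodes | Levels |
|---|---|---|
| outgoing rail | $A_l=(l,8)$, $0\le l\le M$ | as on the track |
| rungs | $C_l=(l,7)$, $2\le l\le M+1$ | $\ell_*-l$ |
| returning rail | $B_l=(l,6)$, $1\le l\le M$ | $\ell_*-l$ |
| collector | $(0,5),(0,4),(0,3),(0,2),(1,1),(2,0),(3,0)$ | $\ell_*,\ell_*+1,\dots,\ell_*+6$ |

Here $\ell_*$ is so large that $\ell_*-M-1$ exceeds all levels on the tracks and outgoing rails. The lower half is the reflection in row $0$ and shares the last two nodes. Put $p=(3,0)$. The tracks and the ladder are activated in one extension.

The levels determine who listens to whom. The nodes $A_l$ and $C_l$ listen only to $A_{l-1}$. The node $B_l$ listens to $C_{l+1}$ and, if $l<M$, to $B_{l+1}$. The collector listens to $B_1$, and $(2,0)$ adds the two halves.

The route from $A_0$ to $p$ through $C_l$ has $2l+6$ steps. The upper half thus supplies the powers $S^{d+2l+6}$ and the lower half the powers $S^{d+2l+7}$. Each route passes through exactly one rung, whose gain is free. Therefore

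$$
Y_p=-\sum_{i=N}^{N+2M-1}c_i\,S^iZ,\qquad N=d+10,\tag{9}
$$

with arbitrary positive $c_i$, and $N$ does not depend on $M$. By Lemma 3, $Y_p$ can be made arbitrarily close to any $G\in[Z]$, up to a constant.

### Squaring and readout

To square an entry $F$, use a ladder with $Y_p$ close to $F$ up to a constant, and end the other tracks in local column $3$. Take $(4,0)$ and $(4,1)$ as ports. Their only active neighbor is $p$, along a side and a diagonal respectively. Their currents are therefore exactly $h$ and $\beta h$, and (6) applies with $\lambda=\beta$.

In a further extension, lead the first port through $(5,-1)$ into row $-2$, and the second through $(5,2)$ along row $2$. Continue these tracks and all the others beyond column $M+1$. Only their first nodes touch the existing device. This restores the arrangement required between moves, and a merge completes the square.

All three moves are now available. For any $F\in X$ we thus obtain a device in the columns $l\ge0$ with one port, whose signal $Z$ makes $\operatorname{dist}(F,[Z])$ as small as we wish.

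Lead this port around the device to the node $(-14,0)$, arriving from the right. Use an induced path with increasing levels that touches the device only at its first node. From there attach a mirror image of the ladder, placing the local node $(l,n)$ at $(-26-l,n)$. The path is chosen before $M$, so (9) still holds with $N$ independent of $M$. The output node $y=(-30,0)$ has $p$ as its only active neighbor.

By (2) and (5), an affine rescaling of $r_E(y)$ can be made arbitrarily close to $R_EY_p$. The resolvent identity

$$
R_E\big(\tau_E+(1-\tau_E)R_I\big)=R_I
$$

shows that $R_E[Z]$ contains $R_I[Z]$, which is dense in $[Z]$ by Lemma 3. Choose $G\in[Z]$ with $R_EG$ close to $F$, and choose the ladder with $Y_p$ close to $G$ up to a constant. Every extension has been an image, and Lemma 1 gives uniqueness and stability. This proves Theorem 2. ∎

Some condition on $\alpha_E,\alpha_I$ is necessary. Suppose that $\alpha_E=\alpha_I$, $b_E=b_I$, and $W_{EE}=W_{IE}\ge W_{EI}=W_{II}$ entrywise. Under an image, steady states have $r_E=r_I$ and solve a monotone fixed-point equation. A unique steady state is then nondecreasing in $u$, so $u_1^2$ cannot be approximated.

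Tracks also show that Theorem 1(a) has the right order of magnitude. A polynomial in $m$ variables can be computed with lists of length $m+O(1)$, by keeping the variables, one partial sum and one partial product. Drawn with tracks, its static layout fits in $O(m)$ rows. A strip of the array with $w$ rows has treewidth $O(w)$. Under general contexts, the largest number of static inputs for which the strip is universal is therefore of order $w$ as $w\to\infty$.

## Conclusions

We determined which networks of identical logistic excitatory–inhibitory circuits can be made, by static input alone, to approximate all continuous functions in a unique steady state. With separate drives and an affine readout, they are exactly the networks of infinite treewidth. This makes precise the suggestion in [4] that topology matters more than local circuitry. In the array of [4], with $0<\beta<1$ and $\alpha_E>\alpha_I$, images suffice and select every fading-memory operation in real time. Within this model, no such operation requires specialized wiring.

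The results concern what is possible in a noiseless network. Our contexts push almost all cells far into a tail of the sigmoid, away from the resting state at which the waves of [4] were computed. The interference we use is between weakly transmitting paths. Some readout gain is unavoidable, because rates are bounded and change at bounded speed, but the gains produced here are very large. Theorem 3 yields outputs of full size, although its internal signals remain small. It is open whether images of low contrast are also universal, and what accuracy can be reached at a given level of noise.

## Appendix: Proof of Lemma 2

The new values of $e^{J_c}$ tend to zero. By Lemma 1, the old rates tend to their former values and the new rates tend to zero.

Write $\operatorname{osc}F=\max F-\min F$. The filter $R_c$ does not increase oscillation, and $g'(h)\le e^h$. Every cell therefore satisfies

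$$
\operatorname{osc}r_c\le e^{J_c+\mathcal B}\operatorname{osc}h_c .\tag{A.1}
$$

Let $\ell_1<\ell_2<\cdots$ be the levels of the new nodes. Let $\mu_k$ be the largest oscillation among cells of new nodes of level at least $\ell_k$. We show by induction that $\mu_k=O(\varepsilon^{\ell_k})$.

Take a cell $c$ of a new node $x$ with $\ell(x)\ge\ell_k$. There are three kinds of contribution to $\operatorname{osc}h_c$.

- The probe and the old cells contribute $O(1)$, and only if $\ell^-(x)=0$.
- A new neighbor of level $\ell_j<\ell_k$ contributes $O(\varepsilon^{\ell_j})$ by induction, and $\ell_j\ge\ell^-(x)$.
- All other cells, including those of $x$ itself, contribute $O(\mu_k)$.

Thus $\operatorname{osc}h_c=O(\varepsilon^{\ell^-(x)}+\mu_k)$. Since $e^{J_c}=O(\varepsilon^{\ell(x)-\ell^-(x)})$, (A.1) gives

$$
\mu_k\le O(\varepsilon^{\ell_k})+o(1)\,\mu_k ,
$$

which completes the induction. It follows that $\operatorname{osc}h_c=O(\varepsilon^{\ell^-(x)})$ for both cells of every new node $x$. By (A.1), the cell that is not the relay has oscillation $o(\varepsilon^{\ell(x)})$.

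Now let $c$ be the relay of $x$. If $\ell^-(x)=0$, then $h_c$ tends to its value in the old device, and

$$
g(J_c+h_c)=\kappa(x)\,\varepsilon^{\ell(x)}e^{h_c}\big(1+o(1)\big).
$$

Applying $R_c$ gives the first line of (4).

If $\ell^-(x)>0$, we use induction on the level. Cells of level greater than $\ell^-(x)$ have oscillation $o(\varepsilon^{\ell^-(x)})$, and so do the cells of level $\ell^-(x)$ that are not relays. Hence

$$
h_c=\bar h+\varepsilon^{\ell^-(x)}\Big(\sum_{x'\sim x,\ \ell(x')=\ell^-(x)}w_{cc'}Y_{x'}+o(1)\Big),
$$

where $\bar h$ does not depend on the probe. Moreover $\bar h\to0$, because $c$ receives current only from new cells. By the mean value theorem,

$$
g(J_c+h_c)-g(J_c+\bar h)=e^{J_c}\big(1+o(1)\big)(h_c-\bar h).
$$

Applying $R_c$ gives the second line of (4). ∎
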